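# Global Convergence of MetaProx by a Barrier Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the global convergence theorem of Jiang, Kwok and Zhang for the meta-learning algorithm MetaProx. Their analysis rests on a lemma asserting that the meta-loss is Lipschitz-smooth. However, that lemma does not follow from their assumptions. We give a short proof of the theorem that does without it. One first-order expansion of one potential handles both full-batch and stochastic updates. The proof uses weaker hypotheses than the original statement and gives a faster stochastic rate, for the last iterate. We also show that their companion theorem on critical points needs an additional hypothesis.

## 1 Introduction

Meta-learning uses a collection of past tasks to make a new task learnable from few samples. In MetaProx, proposed by Jiang, Kwok and Zhang [9], the base learner fits a kernel model near a shared function, and the meta-learner trains this function together with the feature map. The strongest guarantee in [9], their Theorem 2, is convergence to a global minimum when the loss is strongly convex and the predictions are uniformly conditioned.

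The analysis in [9] differentiates the base learner through the inverse Hessian of the inner problem. Their Lemma 1 then asserts that the meta-gradient has a Lipschitz constant $\beta_{\mathrm{meta}}$. Given such a constant, convergence follows from textbook arguments [7, 10, 14], so the difficulty lies in the lemma. However, the inner Hessian is singular whenever the kernel matrix is, and the constant need not exist (Section 3.1).

We prove the global convergence theorem with this step removed. The idea is to divide the optimality gap by a barrier that vanishes on a sphere around the initialization. When the quotient decreases, the loss is small and the iterates remain inside the sphere, where continuity supplies every constant. The proof needs no inverse of the inner Hessian, no formula for the derivative of the base learner, and no Lipschitz estimate for the meta-gradient. Its tools are the implicit function theorem, Taylor's formula and Azuma's inequality. Appendix A contains the whole proof, and Appendix B proves the side results.

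**Notations.** $\|\cdot\|$ is the Euclidean norm, and $\ell',\ell''$ are derivatives of the loss in its first argument. We write $\mathbf w=(\boldsymbol\theta,\boldsymbol\phi)\in\mathbb R^p$ for the meta-parameter and $m=|\mathcal T|$ for the number of tasks.

## 2 Related Work

We use the setting of [9, Section 3.3]. Each task $\tau\in\mathcal T$ has a support set $S_\tau$ and a query set $Q_\tau$. An input $\mathbf x$ has embedding $\mathbf z=\mathrm{NN}(\mathbf x;\boldsymbol\phi)$, and $\mathbf Z_\tau$ collects the support embeddings. For a positive semidefinite kernel $\mathcal K$, put $f_\tau(\mathbf z;\boldsymbol\alpha)=f_{\boldsymbol\theta}(\mathbf z)+\mathcal K(\mathbf Z_\tau,\mathbf z)^\top\boldsymbol\alpha$. The base learner computes

$$\boldsymbol\alpha_\tau\in\operatorname*{argmin}_{\boldsymbol\alpha}\sum_{(\mathbf x_i,y_i)\in S_\tau}\ell(f_\tau(\mathbf z_i;\boldsymbol\alpha),y_i)+\boldsymbol\alpha^\top\mathcal K(\mathbf Z_\tau,\mathbf Z_\tau)\boldsymbol\alpha.\tag{1}$$

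The task loss is $\mathcal L_\tau(\mathbf w)=\sum_{(\mathbf x,y)\in Q_\tau}\ell(f_\tau(\mathbf z;\boldsymbol\alpha_\tau),y)$, and the meta-loss is $\mathcal L=\frac1m\sum_\tau\mathcal L_\tau$. From a fixed $\mathbf w_1$, MetaProx iterates $\mathbf w_{t+1}=\mathbf w_t-\eta\mathbf g_t$. The *batch gradient* $\mathbf g_t$ averages $\nabla\mathcal L_\tau(\mathbf w_t)$ over a fresh, uniformly sampled batch $\mathcal B_t$. The task variance is $V=\frac1m\sum_\tau\|\nabla\mathcal L_\tau-\nabla\mathcal L\|^2$.

Ghadimi and Wang [8] prove Lipschitz-smoothness of bilevel objectives. They require a uniformly strongly convex inner problem and bounded outer gradients, and neither is guaranteed here. Fallah et al. [6] observe that the smoothness constant of the MAML objective can be unbounded.

Global convergence is commonly derived from the Polyak–Łojasiewicz (PL) inequality [10, 14], which Liu et al. [12] obtain from uniform conditioning. For smooth interpolating models, it gives exponential convergence of stochastic gradient descent [3]. Chatterjee [4] confines gradient descent to a ball by a local PL inequality. An and Lu [1] treat the stochastic case with a small initial loss and a condition near the boundary of the ball.

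Our argument is closest to that of Oymak and Soltanolkotabi [13]. They introduce a potential that adds the residual norm to the distance from the initialization. They also remark that, for small steps, Azuma's inequality can be applied to the logarithm of the residual. We use both ideas, with a quotient in place of the sum. Their stochastic bound, like that of [1], is restricted to an event on which the iterates stay in a ball. The theorem of [9] concerns the full expectation, which we reach through the variance inequality in Lemma 2.

We know of no other proof of that theorem from its stated hypotheses. Our comparisons are with the main text of [9]; we have not consulted its supplement.

## 3 Global Convergence by a Barrier Potential

### 3.1 Smoothness versus Differentiability

Assumption 1 of [9] asks that (i)–(iii) the network, the kernel and $f_{\boldsymbol\theta}(\mathbf z)$ have Lipschitz gradients, (iv) $\ell''$ is Lipschitz, and (v) $V=\sigma_{\mathbf g}^2$. The following Proposition shows that these conditions imply neither their Lemma 1 nor the $\mathcal O(1/\sqrt T)$ rate in their Theorem 1.

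**Proposition 1.** *There is an instance with two tasks, the linear kernel and the square loss that satisfies (i)–(v), and for which $\nabla\mathcal L$ is not Lipschitz. With batch size one, any $\mathbf w_1$ and $\eta=1/\sqrt T$, it has $\min_{t\le T}\mathbb E\|\nabla\mathcal L(\mathbf w_t)\|^2\ge T^{-1/3}/8$ for all large $T$.*

Strong convexity and uniform conditioning do not restore the lemma. Take one task with one query, prediction $\theta$, and loss $\theta^2+|\theta|^3$. The gradient is not Lipschitz, and every fixed step size diverges from a distant enough initialization. Hence, the admissible step size must in general depend on $\mathbf w_1$.

We therefore use only the following weakening of (i)–(iv).

**Assumption 1** (Differentiability). *$\mathrm{NN}(\mathbf x;\boldsymbol\phi)$ is $C^1$ in $\boldsymbol\phi$, $\mathcal K$ is $C^1$, $f_{\boldsymbol\theta}(\mathbf z)$ is $C^1$ in $(\boldsymbol\theta,\mathbf z)$, and $\ell(\cdot,y)$ is convex and $C^2$.*

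Let $\mathcal M(\mathbf w)$ be the vector of predictions on all query examples of all tasks.

**Lemma 1.** *Under Assumption 1, $\mathcal M$ is well defined and $C^1$, even where kernel matrices are singular.*

### 3.2 Proposed Potential

Let $\mathbf J$ be the Jacobian of $\mathcal M$. The remaining hypotheses are those of [9, Theorem 2].

**Assumption 2** (Uniform conditioning). *For some $\mu,\rho>0$, $\mathbf J\mathbf J^\top\succeq\mu\mathbf I$ everywhere, and $\ell(\cdot,y)$ is $\rho$-strongly convex.*

Define

$$\mathcal L^*=\frac1m\sum_\tau\sum_{(\mathbf x,y)\in Q_\tau}\min\ell(\cdot,y),\qquad F=\mathcal L-\mathcal L^*\ge0,\qquad\Delta=F(\mathbf w_1),\qquad\kappa=\frac{\rho\mu}m.$$

**Lemma 2.** *Under Assumptions 1 and 2, $\|\nabla F\|^2\ge2\kappa F$. If $m\ge2$, then also $V\ge\rho\mu F$.*

The first inequality is the usual PL inequality [12]. The second turns a bound on the variance into a bound on the loss.

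If $\Delta=0$, every task gradient vanishes at $\mathbf w_1$, and the algorithm stays at a global minimum. We assume $\Delta>0$ from now on, and set

$$R=8\sqrt{2\Delta/\kappa},\qquad D(\mathbf w)=1-\frac{\|\mathbf w-\mathbf w_1\|^2}{R^2},\qquad\Psi(\mathbf w)=\frac{F(\mathbf w)}{D(\mathbf w)^2},$$

with $\Psi=\infty$ where $D\le0$. Thus, $F\le\Psi$ and $\Psi(\mathbf w_1)=\Delta$. The following Lemma shows that a small step contracts $\Psi$, up to bounded noise.

**Lemma 3.** *Under Assumptions 1 and 2, there are $\eta_0,C>0$, depending only on the problem and $\mathbf w_1$, with the following property. If $\Psi(\mathbf w)\le4\Delta$, $0<\eta\le\eta_0$, and $\mathbf g$ is a batch gradient at $\mathbf w$, then*

$$\Psi(\mathbf w-\eta\mathbf g)\le\left(1-\eta\kappa/2-\eta\xi\right)\Psi(\mathbf w).$$

*Here $\xi=\xi(\mathbf w,\mathbf g)$ has mean zero over the batch, $|\xi|\le C$, and $\xi=0$ when $\mathbf g=\nabla F(\mathbf w)$.*

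### 3.3 Theoretical Analysis

In place of (v), we require only that

$$V\le\sigma_{\mathbf g}^2\ \text{ at every point the run can visit.}\tag{2}$$

This weakening matters, as the following Proposition shows. Karimi et al. [11] note a similar conflict between the PL inequality and bounded stochastic gradients.

**Proposition 2.** *Under Assumptions 1 and 2, $V$ is bounded on all of $\mathbb R^p$ only if $m=1$.*

In contrast, (2) can hold for any $m$, uniformly in $T$. For example, suppose that $\mathcal M$ is affine and $\ell$ is the square loss. Every small step is then a nonexpansive map fixing a common minimizer, so all runs stay in one ball.

By Proposition 1, the critical-point theorem of [9] cannot be proved from (i)–(v) alone. For completeness, we record that it holds when its constant $\beta_{\mathrm{meta}}$ is valid along the run, by the argument of Ghadimi and Lan [7]. It is not used afterwards.

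**Theorem 1.** *Under (i)–(iv), with $\ell(\cdot,y)$ convex, $\nabla\mathcal L$ is Lipschitz on every bounded set. Suppose that (2) holds, that $\delta=\mathcal L(\mathbf w_1)-\inf\mathcal L<\infty$, and that $\nabla\mathcal L$ is $\beta_{\mathrm{meta}}$-Lipschitz on a convex set containing every point the run can visit. Then $\eta=\min(1/\sqrt T,1/(2\beta_{\mathrm{meta}}))$ gives*

$$\min_{t\le T}\mathbb E\|\nabla\mathcal L(\mathbf w_t)\|^2\le\frac{2\delta+\beta_{\mathrm{meta}}\sigma_{\mathbf g}^2}{\sqrt T}+\frac{4\beta_{\mathrm{meta}}\delta}T.$$

The global convergence theorem needs no additional hypothesis. In it, $\beta_{\mathrm{meta}}$ denotes a global Lipschitz constant of $\nabla\mathcal L$ if one exists, and $1/(2\eta_0)$ otherwise. Thus, all step sizes of [9] are covered whenever they are defined.

**Theorem 2.** *Under Assumptions 1 and 2, $\mathcal L$ attains the minimum $\mathcal L^*$, so that $F=\mathcal L-\min\mathcal L$.*

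*(i) If (2) holds and $\eta\le\eta_0$, then*

$$\mathbb E F(\mathbf w_T)\le4\Delta\,e^{-\eta\kappa(T-1)/4}+\frac{\sigma_{\mathbf g}^2}{\rho\mu}\,T\,e^{-\kappa/(2C^2\eta)}.\tag{3}$$

*Consequently, under (2), the step size $\eta=\min(1/\sqrt T,1/(2\beta_{\mathrm{meta}}))$ gives $\min_{t\le T}\mathbb EF(\mathbf w_t)=\mathcal O(\sigma_{\mathbf g}^2/\sqrt T)$ for $m\ge2$, and $\mathcal O(1/\sqrt T)$ for $m=1$.*

*(ii) If $\mathcal B_t=\mathcal T$ and $\eta\le1/(2\beta_{\mathrm{meta}})$, then*

$$F(\mathbf w_t)\le\left(1-\frac{\eta\rho\mu}{2m}\right)^{t-1}\Delta.$$

Part (ii) implies the rate $\mathcal O((1-\eta\rho\mu/(4m))^t)$ of [9]. Part (i) contains their stochastic rate, and (3) improves it to $\mathcal O(e^{-c\sqrt T})$ for some $c>0$. For $m=1$ the variance is zero, so the factor $\sigma_{\mathbf g}^2$ in their bound cannot be read literally in that case.

## 4 Conclusion

We proved the global convergence theorem for MetaProx without a smoothness lemma for the meta-loss. The base learner only has to be continuously differentiable, and one potential controls both the loss and the position of the iterates. The critical-point guarantee behaves differently: it can fail under the original assumptions, and it holds once smoothness along the run is assumed.

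## A Proof of Global Convergence

### A.1 Proof of Lemma 1

Fix a task. Both $\mathbf u=f_{\boldsymbol\theta}(\mathbf Z_\tau)$ and $\mathbf K=\mathcal K(\mathbf Z_\tau,\mathbf Z_\tau)\succeq0$ are $C^1$ in $\mathbf w$. Let $\ell'$ act coordinatewise, with the support labels. As in the sensitivity analysis of kernel machines [5], we work with the equation

$$2\boldsymbol\alpha+\ell'(\mathbf u+\mathbf K\boldsymbol\alpha)=\mathbf 0.\tag{4}$$

In the variable $\mathbf a=\mathbf K^{1/2}\boldsymbol\alpha$, the objective in (1) is $\sum_i\ell((\mathbf u+\mathbf K^{1/2}\mathbf a)_i,y_i)+\|\mathbf a\|^2$. This function is strongly convex. Its unique minimizer over all $\mathbf a$ satisfies $\mathbf a=\mathbf K^{1/2}\boldsymbol\alpha$ with $\boldsymbol\alpha=-\frac12\ell'(\mathbf u+\mathbf K^{1/2}\mathbf a)$. Hence, this $\boldsymbol\alpha$ solves both (1) and (4). Any other solution $\tilde{\boldsymbol\alpha}$ of (1) has $\mathbf K^{1/2}(\tilde{\boldsymbol\alpha}-\boldsymbol\alpha)=\mathbf 0$. The function $\mathcal K(\mathbf Z_\tau,\cdot)^\top(\tilde{\boldsymbol\alpha}-\boldsymbol\alpha)$ then has norm zero in the reproducing kernel Hilbert space, so the predictions agree.

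For every diagonal $\boldsymbol\Lambda\succeq0$, the matrix $2\mathbf I+\boldsymbol\Lambda\mathbf K$ is invertible, because $\boldsymbol\Lambda\mathbf K$ has the eigenvalues of $\boldsymbol\Lambda^{1/2}\mathbf K\boldsymbol\Lambda^{1/2}\succeq0$. By the mean value theorem in each coordinate, the difference of two solutions of (4) is annihilated by such a matrix. So the solution is unique. The Jacobian of (4) in $\boldsymbol\alpha$ has the same form. By the implicit function theorem, $\boldsymbol\alpha$ is $C^1$ in $\mathbf w$, and therefore so is $\mathcal M$. ∎

### A.2 Proof of Lemma 2

Let $\mathbf v$ list $\ell'(\hat y,y)$ over all query examples, where $\hat y$ is the prediction. Let $\mathbf v_\tau$ be $\mathbf v$ with the entries of the other tasks set to zero. Then

$$\nabla\mathcal L_\tau=\mathbf J^\top\mathbf v_\tau,\qquad\nabla F=\mathbf J^\top\mathbf v/m.\tag{5}$$

Strong convexity gives $\ell'(\hat y,y)^2\ge2\rho\,(\ell(\hat y,y)-\min\ell(\cdot,y))$, so $\|\mathbf v\|^2\ge2\rho mF$. Therefore, $\|\nabla F\|^2\ge\mu\|\mathbf v\|^2/m^2\ge2\kappa F$. The $\mathbf v_\tau$ are orthogonal and sum to $\mathbf v$, so

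$$V\ge\frac\mu m\sum_\tau\left\|\mathbf v_\tau-\frac{\mathbf v}m\right\|^2=\frac{\mu(m-1)}{m^2}\|\mathbf v\|^2\ge\frac{2(m-1)}m\rho\mu F.$$

For $m\ge2$, this is at least $\rho\mu F$. ∎

### A.3 Proof of Lemma 3

If $F(\mathbf w)=0$, then $\mathbf g=\mathbf 0$ and we take $\xi=0$. Below, the $\mathcal O$ and $o$ terms (as $\eta\to0$) are uniform over all batches and all $\mathbf w$ with $0<\Psi(\mathbf w)\le4\Delta$. These points lie within distance $R$ of $\mathbf w_1$. On the closed ball of radius $R+1$, both $\mathcal M$ and $\mathbf J$ are bounded and uniformly continuous.

Let $y^\circ$ minimize $\ell(\cdot,y)$. For bounded $\hat y$, we have $|\ell'(\hat y,y)|=\mathcal O(|\hat y-y^\circ|)$, while $\ell(\hat y,y)-\ell(y^\circ,y)\ge\frac\rho2(\hat y-y^\circ)^2$. Together with (5) and the definition of $D$, this gives

$$\|\mathbf v\|,\ \|\mathbf g\|,\ \|\nabla F\|=\mathcal O(\sqrt F),\qquad\sqrt F\le2\sqrt\Delta\,D,\qquad0<D\le1,\qquad\|\nabla D\|\le2/R.\tag{6}$$

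Put $\mathbf w^+=\mathbf w-\eta\mathbf g$. Uniform continuity of $\mathbf J$ gives $\mathbf d:=\mathcal M(\mathbf w^+)-\mathcal M(\mathbf w)=-\eta\mathbf J\mathbf g+o(\eta)\|\mathbf g\|$. Taylor's formula for $\ell$ gives $F(\mathbf w^+)=F(\mathbf w)+\mathbf v^\top\mathbf d/m+\mathcal O(\|\mathbf d\|^2)$. Also, $D$ is quadratic. By (6),

$$\frac{F(\mathbf w^+)}{F(\mathbf w)}=1-\eta\frac{\nabla F^\top\mathbf g}F+o(\eta),\qquad\frac{D(\mathbf w^+)}{D(\mathbf w)}=1-\eta\frac{\nabla D^\top\mathbf g}D+\mathcal O(\eta^2),$$

and both coefficients of $\eta$ are $\mathcal O(1)$. Hence, $D(\mathbf w^+)>0$ for small $\eta$, and

$$\frac{\Psi(\mathbf w^+)}{\Psi(\mathbf w)}=1-\eta\,\mathbf h^\top\mathbf g+o(\eta),\qquad\mathbf h=\frac{\nabla F}F-\frac{2\nabla D}D.\tag{7}$$

Let $s=\|\nabla F\|/\sqrt F$. Lemma 2 gives $s\ge\sqrt{2\kappa}$, so $8\sqrt\Delta/R=\sqrt{\kappa/2}\le s/2$. By (6),

$$\mathbf h^\top\nabla F\ge s^2-\frac{8\sqrt\Delta}R\,s\ge\frac{s^2}2\ge\kappa.$$

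Set $\xi=\mathbf h^\top(\mathbf g-\nabla F)$, which has mean zero and is $\mathcal O(1)$ by (6). Finally, choose $\eta_0$ so that the $o(\eta)$ term in (7) is at most $\eta\kappa/2$ for all $\eta\le\eta_0$. ∎

### A.4 Proof of Theorem 2

**Part (ii).** For full batches and $\eta\le\eta_0$, Lemma 3 and induction give

$$F(\mathbf w_t)\le\Psi(\mathbf w_t)\le(1-\eta\kappa/2)^{t-1}\Delta.$$

These iterates are bounded, and $F$ vanishes at any limit point. Hence, $\min\mathcal L=\mathcal L^*$.

It remains to cover all $\eta\le1/(2\beta_{\mathrm{meta}})$ when $\beta_{\mathrm{meta}}$ is a global Lipschitz constant. In that case, Polyak's argument [14] and Lemma 2 give $F(\mathbf w_{t+1})\le F(\mathbf w_t)-\frac\eta2\|\nabla F(\mathbf w_t)\|^2\le(1-\eta\kappa)F(\mathbf w_t)$.

**Part (i).** Let $\xi_t=\xi(\mathbf w_t,\mathbf g_t)$ if $\Psi(\mathbf w_t)\le4\Delta$, and $\xi_t=0$ otherwise. These are martingale differences bounded by $C$. For such a sequence, Azuma's inequality [2] states that $\mathbb P(\sum_{j\le t}\xi_j\le-x)\le e^{-x^2/(2tC^2)}$ for $x>0$. Take $x=1/\eta+\kappa t/4$, so that $x^2\ge\kappa t/\eta$. By the union bound, the event

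$$A=\Big\{\eta\sum_{j\le t}\xi_j\ge-1-\eta\kappa t/4\ \text{ for all }1\le t<T\Big\}$$

fails with probability at most $Te^{-\kappa/(2C^2\eta)}$.

On $A$, suppose that $t<T$ and $\Psi(\mathbf w_j)\le4\Delta$ for all $j\le t$. Lemma 3 gives

$$\Psi(\mathbf w_{t+1})\le\Delta\exp\Big(-\eta\kappa t/2-\eta\sum_{j\le t}\xi_j\Big)\le4\Delta\,e^{-\eta\kappa t/4}.$$

By induction, $F(\mathbf w_T)\le4\Delta e^{-\eta\kappa(T-1)/4}$ on $A$. If $m=1$, every $\xi_t$ vanishes and $A$ always holds. If $m\ge2$, Lemma 2 and (2) give $F(\mathbf w_t)\le\sigma_{\mathbf g}^2/(\rho\mu)$ on every run, including those outside $A$. This proves (3).

For $T\ge\max(4\beta_{\mathrm{meta}}^2,\eta_0^{-2})$, the prescribed step is $\eta=1/\sqrt T\le\eta_0$, and (3) is $\mathcal O((\Delta+\sigma_{\mathbf g}^2)e^{-c\sqrt T})$ for some $c>0$. For smaller $T$, use $\min_t\mathbb EF(\mathbf w_t)\le\Delta$. The stated rates follow, because $\Delta\le\sigma_{\mathbf g}^2/(\rho\mu)$ when $m\ge2$. ∎

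## B Proofs of the Side Results

### B.1 Proof of Proposition 1

Let $\theta,\phi\in\mathbb R$, $\mathbf x\in\mathbb R^4$ and $q(\phi)=3+\arctan\phi\ge1$. Take

$$\mathrm{NN}(\mathbf x;\phi)=(x_1+x_2\phi^2,\ x_3q(\phi),\ x_4),\qquad f_\theta(\mathbf z)=\theta z_1+z_2,\qquad\ell(\hat y,y)=\tfrac12(\hat y-y)^2.$$

Both tasks have the support example $(\mathbf e_4,0)$ and the query inputs $\mathbf e_1,\mathbf e_2,\mathbf e_3$. The query labels are $(1,0,0)$ for one task and $(-1,0,0)$ for the other. Conditions (i)–(iv) hold.

The support and query embeddings are orthogonal, so the predictions are $\theta$, $\theta\phi^2$ and $q(\phi)$. Thus,

$$\nabla\mathcal L=\left((1+\phi^4)\theta,\ \ 2\phi^3\theta^2+\frac{q(\phi)}{1+\phi^2}\right).$$

This gradient is not Lipschitz and never vanishes. The task gradients are $\nabla\mathcal L\mp(1,0)$, so (v) holds with $V\equiv1$.

Let $\eta\le1$ and $t\ge2$. Given $\mathbf w_{t-1}$, the iterate $\mathbf w_t$ is equally likely to be either of two points $(\bar\theta\pm\eta,\phi)$. Let $\varepsilon$ be the larger gradient norm at these points. The first coordinate of the gradient gives $(1+\phi^4)\eta\le\varepsilon$. Since $2|\phi|^3\le(1+\phi^4)^2$, it also gives $|2\phi^3\theta^2|\le\varepsilon^2$ at both points. The second coordinate then gives $1/(1+\phi^2)\le\varepsilon+\varepsilon^2$. If $\varepsilon\le1$, it follows that

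$$1\le4\varepsilon^2(1+\phi^2)^2\le8\varepsilon^2(1+\phi^4)\le8\varepsilon^3/\eta.$$

So $\varepsilon\ge\eta^{1/3}/2$ in all cases, and $\mathbb E\|\nabla\mathcal L(\mathbf w_t)\|^2\ge\eta^{2/3}/8$. As $\nabla\mathcal L(\mathbf w_1)\neq\mathbf 0$, the same bound holds for $t=1$ once $\eta=1/\sqrt T$ is small. ∎

### B.2 Proof of Proposition 2

Suppose that $m\ge2$ and $V$ is bounded. By Lemma 2, $\bar F=\sup F<\infty$. The map $\mathcal M$ is not constant and each loss has a unique minimizer, so $F(\mathbf w_0)>0$ for some $\mathbf w_0$.

For $\varepsilon>0$, let $\mathbf w$ maximize $F(\mathbf w)-\varepsilon\|\mathbf w-\mathbf w_0\|^2$. Then $F(\mathbf w)\ge F(\mathbf w_0)$, $\varepsilon\|\mathbf w-\mathbf w_0\|^2\le\bar F$, and $\nabla F(\mathbf w)=2\varepsilon(\mathbf w-\mathbf w_0)$. Lemma 2 gives $2\kappa F(\mathbf w_0)\le\|\nabla F(\mathbf w)\|^2\le4\varepsilon\bar F$, which fails for small $\varepsilon$. ∎

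### B.3 Proof of Theorem 1

Differentiating (4) in any coordinate of $\mathbf w$ gives

$$\partial\boldsymbol\alpha=-(2\mathbf I+\boldsymbol\Lambda\mathbf K)^{-1}\boldsymbol\Lambda\,(\partial\mathbf u+(\partial\mathbf K)\boldsymbol\alpha),\qquad\boldsymbol\Lambda=\mathrm{diag}(\ell''(\mathbf u+\mathbf K\boldsymbol\alpha)).$$

Under (i)–(iv), every factor is locally Lipschitz. Hence, so are $\mathbf J$ and $\nabla\mathcal L=\mathbf J^\top\mathbf v/m$, and they are Lipschitz on bounded sets by compactness.

A batch gradient is unbiased and, by Jensen's inequality, has variance at most $V$. Since $\eta\beta_{\mathrm{meta}}\le1/2$, smoothness along each step gives

$$\mathbb E\mathcal L(\mathbf w_{t+1})\le\mathbb E\mathcal L(\mathbf w_t)-\frac\eta2\mathbb E\|\nabla\mathcal L(\mathbf w_t)\|^2+\frac{\beta_{\mathrm{meta}}\eta^2\sigma_{\mathbf g}^2}2.$$

Summing over $t\le T$ bounds the minimum by $2\delta/(\eta T)+\beta_{\mathrm{meta}}\eta\sigma_{\mathbf g}^2$. The claim follows from $\eta\le1/\sqrt T$ and $1/\eta\le\sqrt T+2\beta_{\mathrm{meta}}$. ∎
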